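# Multiscale Three-Period MIP Formulations for the UC Problem: Linear Size and Globally Ideal up to a Factor 1+ε

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yang et al. gave a linear-size unit commitment (UC) formulation, 3P-HD, whose generation and ramping limits are facets on any three consecutive periods. We show that such a relaxation can still overstate the output of a unit by an unbounded factor, and we remove this defect by placing three-period variables at all dyadic spacings. For every unit and every $\varepsilon\in(0,1]$, the new formulation has size $O(T\varepsilon^{-3}\log^3(2\kappa/\varepsilon))$, where $\kappa$ is the ratio of the largest to the smallest positive power parameter. Each point of its relaxation enters the $T$-period convex hull once the output above minimum is divided by $1+\varepsilon$. The result allows unequal and time-varying limits, any minimum up/down times, convex production costs and hot/cold startup costs. The factor cannot be removed. Even with constant limits, an exact formulation may need $\Omega(T^{3/2})$ inequalities, and polynomial dependence on $1/\varepsilon$ is necessary.

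## NOMENCLATURE

Operator:

- $[\cdot]^+$: $\max(0,\cdot)$.

Constants (power is measured above minimum output):

- $T$: number of periods.
- $C_t$: capacity in period $t$, with $C_{\max}=\max_tC_t>0$.
- $a_t,b_t$: ramp-up and ramp-down limits.
- $\sigma_t,\delta_t$: startup and shutdown limits.
- $L,\ell,T_{\rm cold}$: minimum up time, minimum down time and cold startup time.
- $c_{\rm cold}\ge0$: extra cost of a cold startup.
- $g_t$: nonlinear part of the production cost.

Variables:

- $u_t,s_t,d_t$: on, startup and shutdown status.
- $x_t$: output above minimum.
- $z_t,S_t$: nonlinear production cost and extra startup cost.

## I. INTRODUCTION

Mixed integer programming (MIP) models of UC are usually tightened one unit at a time. The aim is a small relaxation that is close to the convex hull of the unit's schedules. Without ramping, this hull has a linear-size description [2], [3]. With ramping, two approaches have been followed.

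The first is local. Yang et al. [1] add state variables for three periods. Their Theorem 1 and Corollary 1 concern the hull of the generation limits, and their Theorem 2 gives three-period facets with ramping. They point out that Theorem 2 has no counterpart over the whole horizon. Two- and three-period hulls appear in [4]–[7], and [8] treats longer windows. To our knowledge, none of these works bounds the distance to the $T$-period hull for general ramp rates.

The second is global. Pan and Guan [9] treat special ramp rates and ramping in one direction. The published exact formulations for general data have size $O(T^3)$ [10]–[12]. For equal ramp rates, [11] also gives a formulation that enumerates output levels. It is linear in $T$ for a fixed unit, but the number of levels grows with the ratio of capacity to ramp rate. General discretization results [13] similarly lose a power of this ratio.

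This paper makes three contributions.

1) We construct a formulation, 3P-MS, that is linear in $T$ and within a factor $1+\varepsilon$ of the hull over the whole horizon (Theorem 1). Its size bound is polylogarithmic in the power data and independent of the minimum up/down times.

2) We show that no formulation built on windows of fixed length has a uniform guarantee of this kind (Proposition 1).

3) We prove that exactness is impossible at any size $o(T^{3/2})$, already for the units of [1] (Theorem 2).

Approximate extended formulations are studied in [14], [15]. We borrow the passage from dynamic programs to linear programs [16], geometric grids [17], threshold rounding [18], Fenwick's interval decomposition [19], the matching view of startup costs [20] and the factorization method [21]. The main new step is to round a whole trajectory by an unbiased monotone distortion of the power axis, which respects all limits at once.

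Section II states the model and examines local formulations. Section III builds 3P-MS and proves the main theorem. Section IV gives the lower bounds, and Section V concludes.

## II. UC PROBLEM AND ITS LOCAL FORMULATIONS

### A. Constraints and variables describing $\Pi$

A *run* is a maximal interval $[h,k]$ of on periods. The set $\Pi$ consists of the schedules $(x,u,s,d,z,S)$ satisfying the following conditions. As in the theorems of [1], the history of the unit is neglected.

*1) Commitment:* Each run has at least $L$ periods unless it contains period 1 or $T$. Consecutive runs are separated by at least $\ell$ off periods. For $t\ge2$, we have $s_t=[u_t-u_{t-1}]^+$ and $d_t=[u_{t-1}-u_t]^+$. We may assume $L\le T$.

*2) Generation and ramping limits:* Off periods have $x_t=0$. On each run $[h,k]$,

$$0\le x_t\le C_t\quad(h\le t\le k),\qquad -b_t\le x_t-x_{t-1}\le a_t\quad(h<t\le k),\tag{1}$$

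$$x_h\le\sigma_h,\qquad x_k\le\delta_k.\tag{2}$$

All limits are real numbers in $[0,C_{\max}]$, with $\sigma_t,\delta_t\le C_t$, $\sigma_1=C_1$ and $\delta_T=C_T$.

*3) Costs:* We require $z_t\ge g_t(x_t)$. Here $g_t:\mathbb R_+\to\mathbb R_+$ is convex and vanishes on $[0,\zeta]$ for some $\zeta\in(0,C_{\max}]$, so it is nondecreasing. Every convex piecewise linear cost has this form after its first piece is moved to the objective. We also require $S_t\ge0$, and $S_t\ge c_{\rm cold}$ if $s_t=1$ with no shutdown in the preceding $\ell+T_{\rm cold}$ periods.

The mixed integer linear model of [1] is the case of constant limits. Let $\mu$ be the least positive number among the limits and $\zeta$, and put $\kappa=C_{\max}/\mu$.

### B. Measuring tightness

Let $Q\supseteq\Pi$ be the projection of a linear relaxation, and let $\rho\ge1$. We call the relaxation *$\rho$-ideal* if

$$(x,u,s,d,z,S)\in Q\ \Longrightarrow\ (x/\rho,u,s,d,z,S)\in\operatorname{conv}(\Pi).\tag{3}$$

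Thus 1-ideal means $Q=\operatorname{conv}(\Pi)$. Only the output is rescaled in (3).

### C. Locally ideal formulations

Call a formulation *$m$-local* if each constraint is valid for $\Pi$ and involves only $m$ consecutive periods. Auxiliary variables that are functions of the on/off pattern in those periods are allowed. For $L=\ell=1$ and no startup cost, 3P-HD is 3-local.

**Proposition 1**: Take capacity $K\ge1$, $a=b=1$, $\sigma=\delta=0$, $L=\ell=1$, no costs and $T\ge4m+5$. If an $m$-local formulation is $\rho$-ideal, then $\rho\ge K/(2m+1)$.

Proof. Put the time origin in the middle of the horizon. With weight $1/K$, let the unit be on exactly for $|t|\le2m+1$. With the remaining weight, use the same pattern but switch off in period 0. Give all status and auxiliary variables their means. Set $x_t=1$ for $|t|\le m$ and $x_t=0$ elsewhere.

On a window containing period 0 or 1, this point agrees with a mixture of two schedules. One has weight $1/K$ and is always on at level $K$. The other stays at level 0 and is off only in period 0.

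On a window within $t\ge2$, the point agrees with the schedule that is on until $2m+1$, at level 1 until $m$ and at level 0 afterwards. Windows within $t\le-1$ are symmetric. Hence every constraint holds.

However, any schedule that is off at $\pm(2m+2)$ satisfies $x_0\le(2m+1)u_0$. So (3) forces $1/\rho\le(2m+1)/K$. ∎

## III. METHODOLOGY FOR MODELING IN THREE PERIODS AT ALL SCALES

Fix $\varepsilon\in(0,1]$ and set

$$\eta=\varepsilon/60,\qquad \eta_j=\eta/(1+j)^2\quad(j\ge0),\qquad\theta=e^{33\eta}.$$

Then $\sum_j\eta_j<2\eta$ and $\theta e^{4\eta}\le1+\varepsilon\le2$. Choose the unit of power so that $\mu=1/\eta$.

### A. Unit power variables

**Lemma 1**: Let $x$ satisfy (1)–(2) on a run. Let $U$ be uniform on $[0,1)$ and put $\hat x_t=\lfloor x_t+U\rfloor$. Then $\mathbb E\hat x=x$, the vector $\hat x/(1+\eta)$ satisfies (1)–(2), and $g_t(\hat x_t/(1+\eta))\le g_t(x_t)$.

Proof. The mean is immediate. Each limit $\lambda$ is 0 or at least $1/\eta$. Thus $v-v'\le\lambda$ implies

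$$\lfloor v+U\rfloor-\lfloor v'+U\rfloor\le\lceil\lambda\rceil\le(1+\eta)\lambda.$$

Upper bounds are the case $v'=0$. Finally, $\hat x_t\le(1+\eta)\max(x_t,\zeta)$ and $g_t(\max(x_t,\zeta))=g_t(x_t)$. ∎

The *$j$-rounding* of $v\ge0$ leaves 0 and the integer powers of $1+\eta_j$ unchanged. It replaces any other $v$ by one of the two adjacent powers, at random and with mean $v$. To $j$-round a pair $(p,q)$, round $\min(p,q)$ and $|p-q|$ independently and keep the sign of $p-q$. The rounded pair has mean $(p,q)$. Define

$$\Gamma_j=\{0\}\cup\big(\{(1+\eta_j)^i:i\in\mathbb Z\}\cap[\tfrac12,\,2\kappa/\eta]\big),$$

$$\Sigma_j=\{(p,q):\min(p,q)\in\Gamma_j,\ |p-q|\in\Gamma_j\},$$

$$V_j(A)=\{v\pm\gamma:v\in A,\ \gamma\in\Gamma_j\}\cap\mathbb R_+.$$

A *$j$-distortion* is a random continuous piecewise linear map $\varphi$ of $\mathbb R_+$ such that $\varphi(0)=0$, all slopes lie in $[e^{-2\eta_j},e^{2\eta_j}]$, and $\mathbb E\varphi(v)=v$ for every $v$.

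**Lemma 2**:

(i) The $j$-rounding of a level, or of a pair, is its image under a $j$-distortion.

(ii) Let $A\subset\mathbb R_+$ be finite with $0\in A$, let $v\ge0$, and let $v_0\in A$ be nearest to $v$. Some $j$-distortion fixes $A$ pointwise and replaces $|v-v_0|$ by its $j$-rounding.

Proof. For (i), stretch $[0,\min(p,q)]$ and $[\min(p,q),\max(p,q)]$ linearly to their rounded lengths, and use slope 1 above them. A single level is the case $p=q$.

For (ii), move $v$ as required and interpolate linearly on $A\cup\{v\}$, with slope 1 above this set. The move is at most $\eta_j|v-v_0|$, and any interval adjacent to $v$ has length at least $|v-v_0|$. Hence all slopes lie in $[1-\eta_j,1+\eta_j]$.

In both cases $\varphi$ depends affinely on the rounded lengths, so its mean is the identity. ∎

### B. A hierarchy of intervals

Put $\Lambda=L-1$. Add dummy periods $1-\Lambda,\dots,0$ and $T+1,\dots,T+\Lambda$, with $C_t=\sigma_t=\delta_t=0$ and no cost. Steps involving a dummy period have ramp limits $C_{\max}$. Extend any run containing period 1 or $T$ across all adjacent dummy periods. The admissible runs are now exactly the $[h,k]$ with

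$$h\in\mathcal H=\{1-\Lambda\}\cup\{2,\dots,T\},\quad k\in\mathcal K=\{1,\dots,T-1\}\cup\{T+\Lambda\},\quad k-h\ge\Lambda.$$

Let $w(c)$ be the largest power of 2 dividing $c$, with $w(0)=\infty$. The length of $[l,r]$ is $r-l$. We use three kinds of *objects*, each with a *rank*.

*1) Blocks:* A block of length $n\ge1$ has rank $\lceil\log_2n\rceil$. If $n\ge2$, its two *parts* are consecutive blocks of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ sharing an endpoint.

*2) Bridges:* For a bridge $[l,r]$, let $B=\min(w(l+\Lambda),w(r))$. If $r-l\le B$, the bridge is *terminal* and is treated as a block. Otherwise it has rank $\log_2B$ and two parts:

- the block $[l,l+B]$ and the bridge $[l+B,r]$, if $w(l+\Lambda)=B$;
- the bridge $[l,r-B]$ and the block $[r-B,r]$, otherwise.

*3) Nodes:* Each $c\in\{1,\dots,T+\Lambda\}$ has a *head*, located at period $c-\Lambda$, and a *tail*, located at period $c$. Both have rank $\log_2w(c)$. Head $c$ may step to head $c'$ if $c'+w(c')=c$, across the block $[c'-\Lambda,c-\Lambda]$. Tail $c$ may step to tail $c'$ if $c'-w(c')=c$, across the block $[c,c']$. Every step lowers the rank, and a node of rank $j$ has at most $j$ steps.

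The hierarchy consists of the nodes, the blocks of their steps, the bridges $[c-\Lambda,c]$ when $\Lambda>0$, and all iterated parts. Equal blocks are identified, as are equal bridges.

**Lemma 3**:

(i) There are $O(T/2^j)$ objects of rank $j$.

(ii) Along a chain of successive parts, each rank occurs at most twice among nonterminal bridges and at most once among blocks.

(iii) Every admissible run $[h,k]$ has a *center* $c$ from which head steps lead to $h+\Lambda$ and tail steps lead to $k$.

Proof. Consider $\Delta=l+\Lambda-r$ along a chain of bridges. Initially $\Delta=0$. The first cut leaves $B$ unchanged and gives $\Delta=B$. Whenever $\Delta=B$, the numbers $r$ and $l+\Lambda$ are consecutive multiples of $B$. The next cut makes them consecutive multiples of $2B$, doubling both $\Delta$ and $B$. Since halving a block lowers its rank, (ii) follows.

The same argument shows that at most $6T/B$ bridges have a given $B$. A terminal bridge has $\Lambda-B\le r-l\le B$, so $B\ge\Lambda/2$. Terminal bridges therefore have total length $O(T)$. Within each, descendants of rank $j$ have disjoint interiors and length greater than $2^{j-1}$. This gives $O(T/2^j)$ such descendants in all. Every other block of rank $j$ has the form $[i2^j,(i+1)2^j]$, possibly shifted by $-\Lambda$. The count of nodes is immediate, which proves (i).

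For (iii), let $c$ maximize $w$ on $[h+\Lambda,k]$. Any integer strictly between $c'$ and $c'\pm w(c')$ has smaller $w$ than $c'$. Hence neither the iteration $c'\mapsto c'+w(c')$ from $h+\Lambda$ nor the iteration $c'\mapsto c'-w(c')$ from $k$ can skip $c$. ∎

### C. New state variables and logical constraints

The *states* of an interval of rank $j$ are the pairs in $\Sigma_j$, representing its two end levels. The states of a node of rank $j$ are the levels in $\Gamma_j$.

Table I lists the new variables, all continuous and nonnegative. A variable may belong to a state, and it may send *messages*, which are levels or pairs, to other objects. The variable $\pi_J(p,v,q)$ describes three periods: the two ends of $J$ and its cut point.

**TABLE I. State variables**

| Variable | Belongs to | Condition | Messages |
|---|---|---|---|
| $\tau_c(p,q)$ | no state | $(p,q)\in\Sigma_j$ | $(p,q)$ to bridge $[c-\Lambda,c]$; $p$ to head $c$; $q$ to tail $c$ |
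| $\pi_J(p,v,q)$ | $(p,q)$ of $J$, of length $\ge2$ | $v\in V_j(\{0,p,q\})$ | $(p,v)$ to the left part; $(v,q)$ to the right part |
| $\pi_t(p,q)$ | $(p,q)$ of $[t-1,t]$ | $(p,q)/\theta$ satisfies (1) | none |
| $\alpha_{c,c'}(v,q)$ | $q$ of head $c$ | step to $c'$; $v\in V_j(\{0,q\})$ | $(v,q)$ to the step's block; $v$ to head $c'$ |
| $\alpha_h(q)$ | $q$ of head $h+\Lambda$ | $h\in\mathcal H$; $q\le\theta\sigma_h$ | none |
| $\beta_{c,c'}(p,v)$ | $p$ of tail $c$ | step to $c'$; $v\in V_j(\{0,p\})$ | $(p,v)$ to the step's block; $v$ to tail $c'$ |
| $\beta_k(p)$ | $p$ of tail $k$ | $k\in\mathcal K$; $p\le\theta\delta_k$ | none |

Here $j$ is the rank of $J$ or $c$. If $\Lambda=0$, we keep only $\tau_c(p,p)$ and omit its message to the bridge.

An object of rank $j$ applies $j$-rounding to each message it receives. Delete any variable with a message that could be rounded outside the receiver's states. For each object and each of its states $\xi$, impose

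$$\sum_{y\text{ belongs to }\xi}y=\sum_{y\text{ sends }\xi'\text{ to the object}}\Pr[\xi'\text{ is rounded to }\xi]\;y.\tag{4}$$

Reading absent variables as zero, impose for $1\le t\le T$

$$x_t=\sum_q q\,\alpha_t(q)+\sum_{p,q}q\,\pi_t(p,q),\tag{5}$$

$$z_t\ge\sum_q g_t(q/\theta)\,\alpha_t(q)+\sum_{p,q}g_t(q/\theta)\,\pi_t(p,q).\tag{6}$$

The logical constraints, with two auxiliary variables $s_1$ and $d_{T+1}$, are

$$\begin{gathered}s_t=\sum_q\alpha_t(q),\quad d_t=\sum_p\beta_{t-1}(p),\quad u_t-u_{t-1}=s_t-d_t\quad(2\le t\le T),\\ u_1=s_1=\sum_q\alpha_{1-\Lambda}(q),\qquad d_{T+1}=\sum_p\beta_{T+\Lambda}(p).\end{gathered}\tag{7}$$

Off periods are modeled by an *off network* with $O(T)$ arcs. It has a source of supply 1 and a sink of demand 1. For $1\le h,k\le T$, vertex $k^-$ has supply $d_{k+1}$ and vertex $h^+$ has demand $s_h$. The source is joined to the sink and to every $h^+$, and every $k^-$ is joined to the sink.

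Divide the periods into consecutive groups of $T_{\rm cold}+1$, and add three chains on copies of the periods:

- a cold chain with all arcs $t\to t+1$;
- a forward chain with arcs $t\to t+1$ inside each group;
- a backward chain with arcs $t+1\to t$ inside each group.

Each copy of $h$ is joined to $h^+$. If $t=k+1+\ell\le T$, then $k^-$ enters the cold and forward chains at $t$. It also enters the backward chain at $\min(t+T_{\rm cold},T)$ if that period lies in a later group than $t$. Thus $k^-$ reaches exactly the $h^+$ with $h\ge t$, and it can avoid the cold chain exactly when $h\le t+T_{\rm cold}$. We require a feasible nonnegative flow, $S\ge0$, and

$$S_h\ge c_{\rm cold}\cdot(\text{flow into }h^+\text{ from the source and the cold chain})\quad(h\ge2).\tag{8}$$

### D. The multiscale three-period model

The model 3P-MS consists of (4)–(8) and the off network.

**Theorem 1**: For every unit of Section II.A, every $T$ and every $\varepsilon\in(0,1]$, 3P-MS is a $(1+\varepsilon)$-ideal relaxation of $\Pi$. Its numbers of variables, constraints and nonzero coefficients are

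$$O\big(T\,\varepsilon^{-3}\log^3(2\kappa/\varepsilon)\big),$$

with an absolute implied constant.

Proof. *1) Size.* We have $|\Gamma_j|=O((1+j)^2\varepsilon^{-1}\log(2\kappa/\varepsilon))$. Each object of rank $j$ accounts for $O(|\Gamma_j|^3)$ variables and constraints, and each variable occurs in $O(1)$ constraints. The bound follows from Lemma 3(i), since $\sum_j(1+j)^62^{-j}$ converges.

*2) Validity.* Take a schedule in $\Pi$ and route the off flow along it. For each run, apply Lemma 1 and then the following random procedure, using fresh randomness for every distortion.

Let $c$ be a center of the run, of rank $j$. By Lemma 2(i), distort the whole trajectory so that its levels at $c-\Lambda$ and $c$ are $j$-rounded as a pair. Select the corresponding $\tau_c(p,q)$. Pass the restrictions to $[h,c-\Lambda]$, $[c-\Lambda,c]$ and $[c,k]$ to the head, the bridge and the tail.

Each receiving object works on its own copy. It first rounds its message by Lemma 2(i), which determines its state. A block of length 1 then selects $\pi_t$, and a node at the corresponding end of the run selects $\alpha_h$ or $\beta_k$. Any other object applies Lemma 2(ii) to the level $v$ at its cut point, or at the next node from Lemma 3(iii). Here $A$ consists of 0 and the levels of its state. The object selects the corresponding variable and passes on the two restrictions.

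Along a chain of this procedure, each rank occurs at most four times: once at the center, at most twice among nodes or bridges, and once among blocks. Each occurrence causes at most two distortions. Since $16\sum_j\eta_j<32\eta$, every trajectory encountered is a restriction of $\Phi(\hat x)$, where $\Phi(0)=0$ and all slopes of $\Phi$ lie in $[e^{-32\eta},e^{32\eta}]$.

Because $\hat x$ is integral, all nonzero levels and absolute differences of levels lie in $[1/2,2\kappa/\eta]$. Moreover, $\Phi(\hat x)/\theta$ satisfies (1)–(2). Hence every selected variable exists and has not been deleted.

Give each variable its expected number of selections, summed over the runs. The law of a rounded message depends only on the message and the receiver's rank, so (4) holds. Constraint (7) is immediate.

Each period of a run is recorded exactly once in (5), by $\alpha_h$ or by $\pi_t$. All distortions are unbiased, so the recorded level $q$ has mean $x_t$. This gives (5). Also $q/\theta\le\hat x_t/(1+\eta)$, so Lemma 1 gives (6).

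*3) Tightness.* Take a feasible solution of 3P-MS. Call the left side of (4) the *mass* of $\xi$, and ignore states and variables of zero mass or value.

Working from short intervals to long ones, we attach a profile $(y_t)_{l\le t\le r}$ and costs $(\gamma_t)_{l<t\le r}$ to each state of $[l,r]$ and each message sent to it:

- A state $(p,q)$ of $[t-1,t]$ has profile $(p,q)$ and cost $g_t(q/\theta)$.
- A message takes the average profile and costs of the states to which it is rounded. These states have positive mass by (4).
- For a state $(p,q)$ of a longer interval $J$, concatenate the profiles and costs of the two messages of $\pi_J(p,v,q)$. Then average over $v$ with weights proportional to these variables.

Rounding is unbiased, so the profile of a message has exactly the end levels named in that message. The concatenations are therefore well defined. By induction and convexity,

$$y/\theta\text{ satisfies (1)},\qquad g_t(y_t/\theta)\le\gamma_t.\tag{9}$$

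Fix $t$, and sum mass times $y_t$ over the states of all intervals containing $[t-1,t]$. By (4), this equals the sum of the sender's value times $y_t$ over all messages to those intervals. The states of intervals of length at least 2 cancel against the messages of the variables $\pi_J$. What remains is

$$\sum_{p,q}q\,\pi_t(p,q)=\sum_{\substack{\text{messages of }\tau,\alpha,\beta\text{ to}\\ \text{intervals containing }[t-1,t]}}(\text{sender's value})\;y_t.\tag{10}$$

The same identity holds with $g_t(q/\theta)$ and $\gamma_t$ in place of $q$ and $y_t$.

We now assemble runs. From each $\tau_c(p,q)$, weighted by its value, start two independent random walks, one on heads and one on tails. At each node, round the incoming level. Record the *ratio* of the rounded level to the incoming one, taken to be 1 if both are zero. Then choose a variable of the resulting state with probability proportional to its value.

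The walks end at some $\alpha_h$ and $\beta_k$, and $[h,k]$ is admissible. By (4), each node variable is used with total weight equal to its value.

The profiles of the bridge and of the traversed blocks cover $[h,k]$. Call them *pieces*, and regard the levels in $\alpha_h$ and $\beta_k$ as two outermost pieces. At a shared node, the level of the outer piece is that of the inner piece times the node's ratio. Correct this mismatch by the following multipliers:

- Multiply the bridge by all ratios.
- Multiply any other piece by all ratios farther out on its own side and all ratios on the other side.

The pieces now agree at their endpoints and form one trajectory $Y$.

Each ratio has conditional mean 1, and the two walks are independent. Conditional on the choice of a piece, its multiplier therefore has mean 1. By (5) and (10), the weighted sum of the trajectories $Y$, extended by zero, is exactly $x$.

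Ranks are distinct along each walk, so every multiplier is at most $e^{4\eta}\le(1+\varepsilon)/\theta$. By (9) and Table I, $Y/(1+\varepsilon)$ satisfies (1)–(2). By (6), (9), the cost version of (10) and monotonicity of $g_t$, the weighted sum of $g_t(Y_t/(1+\varepsilon))$ is at most $z_t$.

Finally, decompose the off flow into paths and regard each path as an arc. Add an arc $h^+\to k^-$ for each weighted run, after dropping its dummy periods. By (7), the result is a unit source–sink flow in an acyclic graph. Each of its paths, with outputs $Y/(1+\varepsilon)$, is a feasible schedule. Their mixture has status variables $(u,s,d)$, output $x/(1+\varepsilon)$ and production costs at most $z$. By (8), its startup costs are at most $S$. This proves (3). ∎

*Remark 1*: Adding valid constraints preserves Theorem 1. For the units of [1], add the constraints of 3P-HD and declare the status variables binary. The result is an exact MIP model with all the three-period facets of [1], with $O(T)$ further variables and constraints, and with the global guarantee (3).

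*Remark 2*: A quadratic cost $\gamma x^2$ is underestimated by $g(x)=\gamma[x^2-\zeta^2]^+$ with error at most $\gamma\zeta^2$. The size grows only polylogarithmically in $1/\zeta$.

For a system of units, let $Z(\rho)$ be the optimal value when each unit is replaced by the convex hull of its schedules, with $x$ multiplied by $\rho$. Thus $Z(1)$ is the convex hull bound, the best bound obtainable by tightening units separately.

**Corollary 1**: For any number of units, any linear system constraints and any linear objective to be minimized, the value $Z_{\rm LP}$ obtained with 3P-MS satisfies $Z(1+\varepsilon)\le Z_{\rm LP}\le Z(1)$.

Proof. By Theorem 1, the three feasible regions are nested. ∎

## IV. LOWER BOUNDS AND ANALYSIS

The next result shows that the approximation in Theorem 1 is necessary. The unit used has constant limits and satisfies the standing assumptions of [1].

**Theorem 2**: Let $D\ge2$ be an integer, $n=D^2$ and $T\ge3n+2$. Take $C=4n$, $a=b=1$, $\sigma=0$, $\delta=3n$, $L=\ell=1$ and no costs. If $0\le\varepsilon\le D^{-8}/3$, then every $(1+\varepsilon)$-ideal linear formulation has at least $TD/42-1$ inequalities, whatever auxiliary variables it uses.

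Proof. Choose $G=\lfloor T/(3n+2)\rfloor\ge T/(7D^2)$ disjoint windows, each numbered $-1,0,\dots,3n$. Restrict to schedules that are off outside the windows and, in each window, either stay off or have a single run from period 0 with $d_{2n+k}=1$ for some $1\le k\le n$. This fixes certain status variables at zero. It therefore defines a face of $\operatorname{conv}(\Pi)$ and adds no inequality to the formulation.

For a window and indices $1\le q\le n$, $1\le i\le D$, put $\lambda_t=1$ if $1\le t\le n+iD$, or if $2n<t\le3n$ and $t\ne2n+q$. Otherwise put $\lambda_t=0$. A run that shuts down at $r$ has $x_0=x_r=0$, so

$$\sum_{t=1}^{3n}\lambda_t(x_t-x_{t-1})=\sum_{t=1}^{r-1}(\lambda_t-\lambda_r)(x_t-x_{t-1}).$$

By (3), the restricted relaxation satisfies

$$\sum_{t=1}^{3n}\lambda_t(x_t-x_{t-1})\le(1+\varepsilon)\sum_{r=2n+1}^{3n}d_r\sum_{t=1}^{r-1}|\lambda_t-\lambda_r|.\tag{11}$$

For a window and indices $(q',i')$ in the same ranges, take the following schedule with a single run. It ramps up at full rate for $n+(i'-1)D$ steps, then down until period $2n$, then up until it shuts down at $2n+q'$. Its levels lie in $[0,3n]$, so it is feasible.

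Let $M$ be half the slack matrix of the inequalities (11) at these schedules. Entries between different windows vanish. Within a window, $M^0\le M\le M^0+e$ entrywise, where $e=3n\varepsilon/2\le D^{-6}/2$ and

$$M^0_{(q,i),(q',i')}=\begin{cases}D\,[i-i'+1]^+,&q=q',\\ D\,[i'-i-1]^++\mathbf 1\{q<q'\},&q\ne q'.\end{cases}\tag{12}$$

All entries of $M^0$ are at most $n$, and its diagonal entries equal $D$. Hence $\operatorname{tr}M\ge GD^4$.

If the formulation has $N$ inequalities, Farkas' lemma writes $M$ as a sum of at most $N+1$ nonnegative rank-one matrices [15], [21]. Let $R$ be one of them. We show that $\operatorname{tr}R\le6D$. For any two indices,

$$R_{\xi\xi}R_{\xi'\xi'}=R_{\xi\xi'}R_{\xi'\xi}\le M_{\xi\xi'}M_{\xi'\xi}.\tag{13}$$

So the positive diagonal entries of $R$ belong to one window. Call $\xi$ *heavy* if $R_{\xi\xi}>D^{-2}$. A window has $D^3$ indices, so the nonheavy indices contribute at most $D$.

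Since $e(n+e)\le D^{-4}$, (13) shows that both entries of $M^0$ between two distinct heavy indices are positive. By (12), the two indices have different $q$. Ordering them so that $q<q'$, we get $i>i'+1$ and $M^0_{(q,i),(q',i')}=1$. In particular, there are at most $D$ heavy indices.

List those with $R_{\xi\xi}>1$, if any, as $\xi_1,\dots,\xi_m$ by increasing $q$. Because $R$ has rank one,

$$\prod_{j=1}^mR_{\xi_j\xi_j}=R_{\xi_m\xi_1}\prod_{j<m}R_{\xi_j\xi_{j+1}}\le n(1+e)^D\le(2D)^2.$$

Every diagonal entry is at most $2D$. For $1\le r\le2D$, concavity of the logarithm gives $r\le1+2D\log r/\log(2D)$. The heavy indices therefore contribute at most $D+4D$.

Thus $\operatorname{tr}R\le6D$, and $N+1\ge GD^3/6\ge TD/42$. ∎

**Corollary 2**: In the worst case, exact formulations need $\Omega(T^{3/2})$ inequalities for constant limits and $\Omega(T^2)$ for time-varying limits. For constant limits, $(1+\varepsilon)$-ideal formulations need $\Omega(T\min\{\sqrt T,\varepsilon^{-1/8}\})$ inequalities for all sufficiently large $T$ and small $\varepsilon$.

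Proof. For constant limits, take the largest $D$ allowed in Theorem 2.

For time-varying limits, use one window with $n=\lfloor(T-2)/3\rfloor$ and $\varepsilon=0$. Set the ramp limits to zero for $t>2n$, and keep the test schedules constant there until shutdown. Use $D=1$ and $1\le i\le n$, and restrict the inner sum of (11) to $t\le2n$. The indicator in (12) then disappears. Of the two entries between any distinct indices, at least one now vanishes. By (13), each $R$ has at most one positive diagonal entry, so $N+1\ge n^2$. ∎

*Remark 3*: The unit in Theorem 2 has $\kappa=4D^2$. Hence the power of $1/\varepsilon$ in Theorem 1 cannot be replaced by any power of $\log(2\kappa/\varepsilon)$. With $D$ of order $\sqrt T$, the same unit needs size $\Omega(T^{3/2})$ for exactness, but only $O(T\log^3T)$ for any fixed $\varepsilon>0$.

## V. CONCLUSION

Three-period constraints on consecutive periods can be arbitrarily far from ideal. Three-period variables at all scales, joined by unbiased rounding, give a formulation that is linear in $T$ and globally ideal up to any prescribed factor $1+\varepsilon$, with ramping and costs included. Exactness at this size is impossible.

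The results are theoretical: the constants are large, and we make no claim about solver times. The best exponent of $1/\varepsilon$ lies between $1/8$ and $3$ and remains open.
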